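# Box constraints at least double the logarithmic convergence order of Tikhonov regularization for backward parabolic problems with edge singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the bounds $0\le u\le 1$ improve Tikhonov regularization when the initial value of a linear advection-diffusion equation, with smooth time-independent coefficients, is recovered from a later state. The true initial value vanishes outside an unknown, smoothly bounded set in the interior of the domain. It behaves like the power $\alpha\ge0$ of the distance at the boundary of that set, and is sufficiently smooth inside. Let $\beta$ be the regularization parameter, let the noise level be at most $\beta$, and put $\ell=\ln(1/\beta)$. Without constraints the $L^2$-error has exact order $\ell^{-(\alpha+1/2)/2}$. We show that with constraints it is $O(\ell^{-(\alpha+1/2)})$, in every dimension. On compact subsets of the domain, the reconstructed mass at distance greater than $\sigma$ from the source is $O(\ell^{-1}e^{-c\sqrt{\sigma\ell}})$. The doubled order is exact for pure diffusion on smooth domains and for periodic problems with constant coefficients, provided that $\alpha$ is not an odd integer and the edge stays below the upper bound.

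## 1. Introduction

We study the accuracy of the solution $u_\beta$ of the problem

$$\text{minimize}\ \ \mathcal J_\beta(u)=\tfrac12\|\mathcal Ku-f\|^2+\tfrac\beta2\|u\|^2,\qquad u\in\mathcal U_{\rm ad}=\{u\in L^2(\Omega):0\le u\le1\}.\tag{1.1}$$

Here $\mathcal Ku=y(T)$, where

$$\partial_ty+\mathcal Ay=0,\quad y(0)=u,\qquad \mathcal Ay=-\operatorname{div}(a\nabla y)+b\cdot\nabla y+b_0y,\tag{1.2}$$

and $\|f-\mathcal Ku_0\|\le\delta$ for a true initial value $u_0\in\mathcal U_{\rm ad}$. We write $\tilde u_\beta$ for the minimizer of $\mathcal J_\beta$ over all of $L^2(\Omega)$.

Drăgănescu and Petra [10] constructed multigrid preconditioners for the interior point solution of (1.1). They motivate the constraints by an experiment in which a contaminant is released on two disjoint intervals [10, Figure 1.1]. The unconstrained reconstruction oscillates and fails to separate the sources, while the constrained one is localized and shows both. They do not quantify this effect. We ask whether the constraints merely remove unphysical values, or whether they change the order of convergence.

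They change the order. Let $\ell=\ln(1/\beta)$ and $\delta\le\beta$, and suppose that the coefficients are smooth and time-independent. Let $u_0$ vanish outside a smoothly bounded set $E\Subset\Omega$, behave exactly like $\operatorname{dist}(x,\partial E)^\alpha$ at $\partial E$, and have $2\alpha+1$ square-integrable derivatives away from $\partial E$. Theorems 5.4 and 6.1 give

$$\|\tilde u_\beta-u_0\|\asymp\ell^{-(\alpha+1/2)/2},\qquad \|u_\beta-u_0\|\le C\ell^{-(\alpha+1/2)}.\tag{1.3}$$

Thus **the constrained error is at most a constant times the square of the unconstrained error**, although neither $E$ nor $\alpha$ enters (1.1). The reason is that the data resolve lengths of order $\ell^{-1/2}$ in general, but of order $\ell^{-1}$ next to a region where $u_0$ vanishes (Theorem 5.2).

We prove matching lower bounds for a smaller class of operators, which includes the periodic problem computed in [10, §6.2]. These bounds require the edge to stay below the upper bound, and the one for the error also requires that $\alpha$ is not an odd integer (Theorem 6.3).

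The first rate in (1.3) is the one predicted by existing theory. For the backward heat equation, the order $\ell^{-s/2}$ of unconstrained regularization corresponds to the Besov space $B^s_{2,\infty}$ and is optimal on its balls [12, 24]. Our sources have $s=\alpha+\frac12$ and no more.

For constrained regularization the classical hypothesis is the projected source condition $u_0=P_{\mathcal U_{\rm ad}}(\mathcal K^*w)$ of Neubauer [22]; see also [11] and the survey [4]. It forces $u_0$ to be continuous, so it excludes a jump. The active-set conditions of [6, 23] do cover bang-bang solutions. For attainable data, however, the adjoint state vanishes and they reduce to the projected source condition.

Superresolution due to bounds is well known for sparse or nearly black objects [9, 21] and for indicator functions [16]. Matson and Tyler [19] interpreted positivity as a signal-dependent support constraint and studied it by simulation. On the whole space, a known bound on the support permits faster logarithmic rates, because moments can be recovered from a Gaussian convolution [17, 20]. Our sources are neither sparse nor bang-bang, their support is unknown, and variable coefficients leave no closed system for the moments. We are not aware of an earlier form of (1.3), even for the one-dimensional heat equation.

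The gain comes from the endpoint effect of polynomial approximation: polynomials of degree $n$ resolve the scale $n^{-2}$ at the ends of an interval [8]. Our main technical step transfers this effect to (1.2), without analyticity of the coefficients or of $\partial E$. We combine Kannai's formula [14] with a progressing wave [5] whose fronts are parallel to $\partial E$. Finite propagation speed makes the resulting operator triangular, like the transformation operators of Sturm–Liouville theory [18]; its use in the functional calculus is familiar from [3]. We arrange for the kernel to be nonnegative near $\partial E$, so that the sign constraint survives the transfer.

Section 2 contains the hypotheses. Section 3 reduces error estimates to statements about functions that $\mathcal K$ nearly annihilates. The transmutation operator is built in Section 4. The main result, Theorem 5.4, is proved in Section 5, and Section 6 gives lower bounds and examples. The polynomial constructions are collected in Appendix A.

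## 2. Notation and problem formulation

Let $\Omega$ be either a bounded domain in $\mathbb R^d$, with homogeneous Dirichlet conditions, or a flat torus. The coefficients in (1.2) are real, time-independent and in $C^\infty(\overline\Omega)$, and $a$ is symmetric and uniformly positive definite. The adjoint $\mathcal A^*$ is an operator of the same form. We put $\mathcal S(t)=e^{-t\mathcal A}$, so that $\mathcal K=\mathcal S(T)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathcal P_n$ is the space of polynomials of degree at most $n$ in one variable.

Let $E\Subset\Omega$ be an open set, possibly disconnected, with nonempty smooth boundary $\Gamma$. Let $\rho$ be the signed distance to $\Gamma$ in the Riemannian metric $a^{-1}$, positive in $E$ and truncated at $\pm r_0$. We take $r_0$ so small that the collar $\{|\rho|<r_0\}$ is relatively compact in $\Omega$ and is smoothly identified with $(-r_0,r_0)\times\Gamma$ by the flow of $a\nabla\rho$. In the collar,

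$$a\nabla\rho\cdot\nabla\rho=1,\tag{2.1}$$

and we write $dx=dS_t\,dt$, where $dS_t$ is a measure on $\{\rho=t\}$. The function $|\rho|$ is comparable to the Euclidean distance to $\Gamma$. By $t_+^\alpha$ we mean $t^\alpha$ for $t>0$ and $0$ for $t<0$, also when $\alpha=0$.

**Condition 2.1 (edge of order $\alpha$).** *The function $u_0\in\mathcal U_{\rm ad}$ has the form*
$$u_0=\rho_+^\alpha\phi+1_E\,g,\qquad\alpha\ge0,$$
*where $\phi$ is smooth with compact support in the collar, $g\in H^{2\alpha+1}$ has compact support in $\Omega$, and $|g|\le C|\rho|^\alpha$ outside $E$. The edge is called* exact *if $\phi>0$ on $\Gamma$ and $g=0$ near $\Gamma$.*

For example, every $u_0\in\mathcal U_{\rm ad}$ that vanishes outside $E$ and lies in $H^1(E)$ has an edge of order $0$. To see this, take $\phi=0$ and let $g$ be a bounded extension of $u_0|_E$.

The next condition is used only for lower bounds in the constrained problem.

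**Condition 2.2.** *The coefficient $b_0$ is constant, and one of the following holds:*

**[a]** *$b=0$, and $\Omega$ is a torus or has a smooth boundary;*

**[b]** *$\Omega$ is a torus, and $a,b$ are constant.*

The positive constants $C,c$ may depend on $\mathcal A,\Omega,T,E,u_0$ and on fixed auxiliary objects. They never depend on $\beta,\delta$, on the large parameters $N,n$ below, or on the function $v$ being estimated. All statements are meant for $\beta$ sufficiently small and $N,n$ sufficiently large.

Noise is handled once and for all. Let $e$ be the difference between the minimizers for the data $f$ and $\mathcal Ku_0$, with or without constraints. Adding the two variational inequalities gives $\|\mathcal Ke\|^2+\beta\|e\|^2\le\delta\|\mathcal Ke\|$, and hence

$$\|e\|\le\frac{\delta}{2\sqrt\beta}.\tag{2.2}$$

## 3. Invisible functions and error estimates

We call $v\in L^2(\Omega)$ *$N$-invisible* if $\|\mathcal Kv\|\le e^{-N^2}\|v\|$. Such a function behaves as though it contained only frequencies above $cN$.

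**Lemma 3.1.** *Let $v$ be $N$-invisible, and let $D\subset\Omega$ be a fixed compact set.*

(a) *For $0\le\tau\le T$ we have $\|\mathcal S(\tau)v\|\le Ce^{-c\tau N^2}\|v\|$.*

(b) *If $s>0$ and $g\in H^s$ is supported in $D$, then $|\langle v,g\rangle|\le CN^{-s}\|g\|_{H^s}\|v\|$.*

(c) *If $v\ge0$ outside $E$ and $D\cap\overline E=\emptyset$, then $\int_Dv\le Ce^{-cN}\|v\|$.*

*Proof.* (a) We use the Dirichlet quotient, as in [1]. Write $\mathcal A=\mathcal A_0+\mathcal A_1$ with $\mathcal A_0=1-\operatorname{div}(a\nabla\cdot)$, so that $\|\mathcal A_1y\|^2\le C\langle\mathcal A_0y,y\rangle$. For $v\ne0$ let $y=\mathcal S(t)v$ and $\nu=\langle\mathcal A_0y,y\rangle/\|y\|^2$. As long as $y\neq0$,

$$\nu'=-2\,\frac{\|(\mathcal A_0-\nu)y\|^2+\langle(\mathcal A_0-\nu)y,\mathcal A_1y\rangle}{\|y\|^2}\le C\nu,\qquad \frac\nu2-C\le-\frac{d}{dt}\ln\|y\|\le2\nu+C.$$

Hence $y$ never vanishes, and invisibility gives $\int_0^T\nu\ge N^2/2-C$. The first inequality implies $\nu(t)\ge c\,\nu(tT/\tau)$ for $0<t\le\tau$. Therefore $\int_0^\tau\nu\ge c\tau N^2-C$, which proves (a).

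(b) Choose $\gamma$ with $\|e^{-\gamma\tau}\mathcal S(\tau)\|\le e^{-\tau}$. In the formula
$$(\mathcal A+\gamma)^{-j}v=\frac1{(j-1)!}\int_0^\infty\tau^{j-1}e^{-\gamma\tau}\mathcal S(\tau)v\,d\tau$$
use (a) for $\tau\le T$ and invisibility for $\tau>T$. This gives $\|(\mathcal A+\gamma)^{-j}v\|\le CN^{-2j}\|v\|$, and (b) follows for $s=2j$.

For $s<2j$, mollify $g$ at scale $1/N$ with a compactly supported kernel having sufficiently many vanishing moments. The result $g_N$ satisfies $\|g-g_N\|+N^{-2j}\|g_N\|_{H^{2j}}\le CN^{-s}\|g\|_{H^s}$, which suffices.

(c) Take $0\le\zeta\in C_c^\infty(\Omega\setminus\overline E)$ with $\zeta=1$ on $D$, and put $z=\mathcal S(\tau)^*\zeta$ with $\tau=1/N$. The maximum principle gives $z\ge0$ and $\|z-\zeta\|_\infty\le C\tau\|\mathcal A^*\zeta\|_\infty$. Thus $z\ge\frac12$ on $D$.

For $\psi=\mu\operatorname{dist}(\cdot,\operatorname{supp}\zeta)$, the weighted energy estimate of Davies and Gaffney (see [7]) reads $\|e^\psi z\|\le e^{C(1+\mu^2)\tau}\|\zeta\|$. Taking for $\mu$ a small multiple of $N$ yields $\|z\|_{L^2(E)}\le Ce^{-cN}$. By (a),
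$$\tfrac12\int_Dv\le\langle\mathcal S(\tau)v,\zeta\rangle+\|v\|\,\|z\|_{L^2(E)}\le Ce^{-cN}\|v\|.\qquad\square$$

Hypothesis (3.1) below is a form of variational source condition; compare [11, 12].

**Lemma 3.2.** *Let $\mathcal C$ be $\mathcal U_{\rm ad}$ or $L^2(\Omega)$, let $f=\mathcal Ku_0$, and let $u_0+v_\beta$ minimize $\mathcal J_\beta$ over $\mathcal C$. Suppose that $s>0$ and*

$$-\langle u_0,v\rangle\le CN^{-s}\|v\|\quad\text{for all $N$-invisible }v\in\mathcal C-u_0.\tag{3.1}$$

*Then $\|v_\beta\|\le C\ell^{-s/2}$. If in addition there are functions $w_n\in\mathcal C-u_0$ with*

$$\|\mathcal Kw_n\|\le Ce^{-cn^2},\qquad\|w_n\|\le Cn^{-s},\qquad\langle u_0,w_n\rangle\le-cn^{-2s},\tag{3.2}$$

*then $\|v_\beta\|\ge c\ell^{-s/2}$.*

*Proof.* Testing the variational inequality with $u_0$ gives

$$\|\mathcal Kv_\beta\|^2+\beta\|v_\beta\|^2\le-\beta\langle u_0,v_\beta\rangle.\tag{3.3}$$

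Hence either $\|v_\beta\|\le\beta^{1/2}\|u_0\|$, or $\|\mathcal Kv_\beta\|^2\le\beta^{1/2}\|v_\beta\|^2$. In the second case $v_\beta$ is $N$-invisible with $N^2=\ell/4$. The upper bound now follows from (3.1) and (3.3). In both cases,

$$-\langle u_0,v_\beta\rangle\le C\ell^{-s/2}\|v_\beta\|+C\beta^{1/2}.\tag{3.4}$$

For the lower bound choose $n\asymp\ell^{1/2}$ with $\|\mathcal Kw_n\|\le\beta$. Compare the minimizer with $u_0+\epsilon w_n\in\mathcal C$, where $\epsilon\in(0,1)$ is small and fixed. This gives
$$2\langle u_0,v_\beta\rangle\le\beta+2\epsilon\langle u_0,w_n\rangle+\epsilon^2\|w_n\|^2\le-c\ell^{-s},$$
and (3.4) completes the proof. $\square$

## 4. The transmutation operator

We need an operator that turns a function $Q(t)$ into approximately $Q(\rho(x))$, and that intertwines the one-dimensional heat flow exactly with (1.2) or its adjoint. Exactness matters because $Q$ will be exponentially large for $t<0$.

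### 4.1. Operator design

Let $\mathcal B$ be $\mathcal A$ or $\mathcal A^*$. Finite-energy solutions of $W_{tt}+\mathcal BW=0$ exist for all real times and satisfy $\|W(t)\|+\|W_t(t)\|\le Ce^{\omega|t|}$ for some $\omega\ge0$. Put
$$G_\tau(t)=(4\pi\tau)^{-1/2}e^{-t^2/4\tau},\qquad [Q]=\int_{\mathbb R}|Q''(t)|e^{\omega|t|}dt.$$
Given such a solution $W$, define
$$\mathcal TQ=\int_{\mathbb R}Q''(t)W(t)\,dt$$
for $Q\in C^2(\mathbb R)$ with $Q,Q',Q''$ bounded and $[Q]<\infty$.

Kannai's formula $(G_\tau*W)(t)=e^{-\tau\mathcal B}W(t)$ holds because both sides solve the same parabolic problem in $\tau$. Consequently

$$\|\mathcal TQ\|\le C[Q],\qquad\mathcal T(G_\tau*Q)=e^{-\tau\mathcal B}\,\mathcal TQ.\tag{4.1}$$

**Lemma 4.1.** *Let $0<r_1\le r_0/6$, $m\in\mathbb N$ and $\varphi\in C^\infty(\Gamma)$. One can choose $W$ so that, for $Q$ supported in $(-r_1,r_1)$,*

$$\mathcal TQ(x)=p(x)Q(\rho(x))+\int_{\rho(x)}^\infty k(t,x)Q(t)\,dt.\tag{4.2}$$

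*Here $p$ is smooth, and $k=k_0+k_1$ on $[-r_1,r_1]\times\Omega$, with $k_0$ smooth, $k_1\in C^m$, and $k_1=0$ for $t\le\rho(x)$. The functions $p,k_0,k_1$ vanish where $|\rho|>5r_1$. On $\Gamma$ we have $p=\varphi$ and $k(0,\cdot)=1$.*

*Proof.* Let $h_j=(t-\rho)_+^j/j!$. By (2.1), for smooth $q(x)$ and $j\ge1$ we have in the collar
$$(\partial_t^2+\mathcal B)(qh_j)=(\mathcal Xq)h_{j-1}+(\mathcal Bq)h_j,$$
where $\mathcal X$ is $2a\nabla\rho\cdot\nabla$ plus a smooth term of order zero. Solve the transport equations
$$\mathcal Xp_0=0,\qquad\mathcal Xp_j=-\mathcal Bp_{j-1}\quad(1\le j\le J),$$
with $p_0=\varphi$ on $\Gamma$ and $p_j=1$ on $\Gamma$ for $j\geq1$. Choose $\zeta\in C_c^\infty(-3r_1,3r_1)$ equal to $1$ on $[-2r_1,2r_1]$, and set
$$W_J=\zeta(\rho)\sum_{j=0}^Jp_jh_{j+1},\qquad|t|\le r_1.$$

The derivatives of $\zeta(\rho)$ are supported away from the front $\rho=t$. Hence $F=(\partial_t^2+\mathcal B)W_J$ is of class $C^J$, with support in $\{-3r_1\le\rho\le t\}$.

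Let $Z$ solve $(\partial_t^2+\mathcal B)Z=-F$ with zero Cauchy data at $t=-r_1$. Waves have unit speed in the metric $a^{-1}$, so for $|t|\le r_1$ the support of $Z$ lies in $\{-5r_1\le\rho\le t\}$. In particular it does not meet $\partial\Omega$, and hyperbolic regularity gives $Z\in C^{m+2}$ when $J$ is large.

Extend the finite-energy solution $W=W_J+Z$ to all times. Two integrations by parts give (4.2) with
$$p=\zeta(\rho)p_0,\qquad k_0=\zeta(\rho)\sum_{j=1}^Jp_j\frac{(t-\rho)^{j-1}}{(j-1)!},\qquad k_1=Z_{tt}.\qquad\square$$

We use (4.2) to define $\mathcal TQ$ for every $Q\in L^2(-r_1,r_1)$; then $\|\mathcal TQ\|\le C\|Q\|_{L^2}$. By Fubini's theorem, $\langle v,\mathcal TQ\rangle=\int UQ\,dt$, where the *profile* of $v$ is

$$U(t)=\int_{\{\rho=t\}}pv\,dS_t+\int_{\{\rho<t\}}k(t,x)v(x)\,dx.\tag{4.3}$$

It satisfies $\|U\|_{L^2}\le C\|v\|$ and $\|U\|_\infty\le C\|v\|_\infty$. For $t<0$ it involves only values of $v$ outside $E$. If $\varphi=1$, continuity provides $r\in(0,r_1/4]$ such that

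$$p\ge\tfrac12\quad\text{and}\quad k\ge0\qquad\text{whenever }|t|,|\rho|\le4r.\tag{4.4}$$

### 4.2. Operator analysis

The profile of an invisible function is nearly orthogonal to polynomials of degree proportional to $N$.

**Lemma 4.2.** *Let $\mathcal T$ be given by Lemma 4.1 with $\mathcal B=\mathcal A^*$, and let $0<r\le r_1/4$. There are $\epsilon_0>0$ and functions $0\le\chi_n\le1$, with $\chi_n\ge1-e^{-n}$ on $[-r,r]$, such that the following holds. If $v$ is $N$-invisible with profile $U$, $n\le\epsilon_0N$, and $P\in\mathcal P_n$, then*

$$\Big|\int_{-3r}^{3r}UP\chi_n\,dt\Big|\le Ce^{-n}\|v\|\max_{[0,3r]}|P|.\tag{4.5}$$

*Proof.* Normalize the maximum to $1$. For a constant $M\ge4/r^2$ to be chosen, put
$$\tau=\frac1{2Mn},\qquad\chi_n=G_{2\tau}*1_{[-2r,2r]},\qquad Q=P\chi_n.$$
The Gaussian tail bound gives the stated properties of $\chi_n$. Moreover, $\chi_n$ is entire, and
$$|\chi_n(t+is)|\le e^{Mns^2/4}\chi_n(t)\le\exp\Big(\frac{Mn}4\big(s^2-(|t|-2r)_+^2\big)\Big).$$
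Combine this with (A.1) and with Cauchy's estimate on discs of radius $1/n$. For $n\ge M$ and $j\le2$ we obtain

$$|Q^{(j)}(t+is)|\le\exp\Big(C_1n(1+|t|+|s|)+\frac{Mn}4\big(s^2-(|t|-2r)_+^2\big)\Big),\tag{4.6}$$

where $C_1$ does not depend on $M$.

Let $\vartheta\in C_c^\infty(-4r,4r)$ equal $1$ on $[-3r,3r]$. By (4.6) we can fix $M$ so large that $|Q(t)|\le e^{-n}$ for real $|t|\ge3r$, and $[(1-\vartheta)Q]\le Ce^{-n}$. The integral in (4.5) then differs from $\langle v,\mathcal TQ\rangle$ by at most $Ce^{-n}\|v\|$.

Next define
$$R(t)=\int_{\mathbb R}G_\tau(s)Q(t+is)\,ds.$$
Since $G_\tau(s)\le C\sqrt n\,e^{-Mns^2/2}$, estimate (4.6) gives $[R]\le Ce^{C_2n}$. The function $G_\tau(s')G_\tau(s)$ is a radial probability density in the plane, so the mean value property gives $G_\tau*R=Q$. By (4.1) and Lemma 3.1(a),
$$|\langle v,\mathcal TQ\rangle|=|\langle\mathcal S(\tau)v,\mathcal TR\rangle|\le C\exp\Big(C_2n-\frac{cN^2}{2Mn}\Big)\|v\|.$$
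This is at most $Ce^{-n}\|v\|$ if $n\le\epsilon_0N$ with $\epsilon_0$ small. $\square$

## 5. Localization and order of convergence

In this section $\mathcal B=\mathcal A^*$ and $r_1=r_0/6$. We fix $r$ so that (4.4) holds for the operator with $\varphi=1$ and $m=1$.

### 5.1. Localization

**Proposition 5.1.** *Let $D\subset\Omega$ be compact. If $v$ is $N$-invisible and $v\ge0$ outside $E$, then*

$$\int_{D\setminus E}v\,e^{cN\sqrt{|\rho|}}\,dx\le C\min\{N^{-1}\|v\|,\ N^{-2}\|v\|_\infty\}.\tag{5.1}$$

*Proof.* Let $U$ be the profile of $v$ for $\varphi=1$, and put $\bar v(t)=\int_{\{\rho=t\}}v\,dS_t$. For $-3r<t<0$, use (4.4) in the part of (4.3) where $\rho>-3r$, and Lemma 3.1(c) in the part where $-5r_1\le\rho\le-3r$. This gives
$$U(t)\ge\tfrac12\bar v(t)-Ce^{-c_0N}\|v\|,\qquad\bar v(t)\ge0.$$

Let $n=\lfloor\epsilon N\rfloor$ with $\epsilon=\min\{\epsilon_0,c_0/3\}$. Apply (4.5) to the nonnegative polynomial $P$ of Lemma A.1(a). Since $P\le e^{2n}$ on $[-3r,0]$,
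$$\tfrac12\int_{-3r}^0\bar vP\chi_n\,dt\le\int_0^{3r}|U|P\,dt+Ce^{-n}\|v\|\le C\min\{n^{-1}\|v\|,\ n^{-2}\|v\|_\infty\}.$$
On $[-r,0]$ we have $P\chi_n\ge ce^{cn\sqrt{|t|}}$. This bounds the part of the integral in (5.1) where $\rho>-r$. The remaining part is covered by Lemma 3.1(c), after decreasing $c$. $\square$

**Theorem 5.2.** *Let $u_0\in\mathcal U_{\rm ad}$ vanish outside $E$, and let $D\subset\Omega$ be compact. If $u\in\mathcal U_{\rm ad}$ satisfies $\|\mathcal K(u-u_0)\|\le e^{-L}$ with $L$ sufficiently large, then*

$$\int_{\{x\in D:\ \operatorname{dist}(x,E)>\sigma\}}u\,dx\le\frac CL\,e^{-c\sqrt{\sigma L}}\qquad\text{for all }\sigma\ge0.\tag{5.2}$$

*If $\delta\le\beta$, this holds for $u=u_\beta$ with $\ell$ in place of $L$.*

*Proof.* The function $v=u-u_0$ satisfies $|v|\le1$, and $v=u\ge0$ outside $E$. If $\|v\|\le e^{-L/2}$, then (5.2) is immediate because $\Omega$ is bounded. Otherwise $v$ is $N$-invisible with $N^2=L/2$, and (5.1) applies. For the last assertion, $\mathcal J_\beta(u_\beta)\le\mathcal J_\beta(u_0)$ implies $\|\mathcal K(u_\beta-u_0)\|\le C\sqrt\beta$. $\square$

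No smoothness of $u_0$ is needed here, and on a torus we may take $D=\Omega$. The theorem bounds the spurious mass; it does not say that $u_\beta$ vanishes away from $E$.

### 5.2. Order of convergence

**Proposition 5.3.** *Let $u_0$ satisfy Condition 2.1. If $v$ is $N$-invisible and $v\ge0$ outside $E$, then*

$$|\langle v,u_0\rangle|\le CN^{-2\alpha-1}\|v\|.\tag{5.3}$$

*Proof.* First write $\langle v,1_Eg\rangle=\langle v,g\rangle-\int_{\Omega\setminus E}vg$. Lemma 3.1(b) bounds the first term. Outside $E$ we have $|g|\le C|\rho|^\alpha\le CN^{-2\alpha}e^{cN\sqrt{|\rho|}}$, so (5.1) bounds the second.

For the term $\rho_+^\alpha\phi$, take $\mathcal T$ from Lemma 4.1 with $\varphi=\phi|_\Gamma$ and $m\ge2\alpha+1$. Let $U$ be the corresponding profile of $v$. It need not have a sign. However, $\rho\le t<0$ implies $|\rho|\ge|t|$, so (4.3) and (5.1) give

$$\int_{-3r}^0|U(t)|\,e^{cN\sqrt{|t|}}\,dt\le CN^{-1}\|v\|.\tag{5.4}$$

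Let $F(t)=t_+^\alpha\zeta(t)$, where $\zeta\in C_c^\infty(-r,r)$ equals $1$ near $0$. Let $P\in\mathcal P_n$ be the polynomial of Lemma A.1(b), with $n=\lfloor\epsilon N\rfloor$. We take $\epsilon$ so small that Lemma 4.2 applies and that $|P(t)|\le CN^{-2\alpha}e^{cN\sqrt{|t|}}$ on $[-3r,0]$, with the constant $c$ of (5.4). Then
$$\langle v,\mathcal TF\rangle=\int_0^{3r}U\,\big((F-P)\chi_n+F(1-\chi_n)\big)\,dt-\int_{-3r}^0UP\chi_n\,dt+\int_{-3r}^{3r}UP\chi_n\,dt.$$
These three terms are controlled by Lemma A.1(b), by (5.4), and by (4.5), respectively. Hence

$$|\langle v,\mathcal TF\rangle|\le CN^{-2\alpha-1}\|v\|.\tag{5.5}$$

It remains to compare $\mathcal TF$ with $\rho_+^\alpha\phi$. Since $k_1=0$ for $t\le\rho$, formula (4.2) gives
$$\mathcal TF=\rho_+^\alpha\,\zeta(\rho)p-\rho_+^{\alpha+1}\int_0^1s^\alpha\zeta(s\rho)k_0(s\rho,x)\,ds+\int_0^\infty k(t,x)F(t)\,dt.$$
The last term belongs to $C_c^m(\Omega)$, and the smooth function $\phi-\zeta(\rho)p$ vanishes on $\Gamma$. Therefore
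$$\rho_+^\alpha\phi=\mathcal TF+\rho_+^{\alpha+1}\phi_1+g_1,$$
where $\phi_1$ is smooth with compact support in the collar, and $g_1\in C_c^m(\Omega)$.

Lemma 3.1(b) handles $g_1$. Repeat the argument for $\rho_+^{\alpha+1}\phi_1$; the bound corresponding to (5.5) is then stronger. After finitely many steps the remainder $\rho_+^{\alpha+j}\phi_j$ lies in $H^{2\alpha+1}$, and Lemma 3.1(b) applies to it as well. $\square$

**Theorem 5.4.** *Let $\mathcal A$, $\Omega$ and $E$ be as in Section 2, and let $u_0$ have an edge of order $\alpha\ge0$ in the sense of Condition 2.1. There exist $C,\beta_0>0$ such that, for $0<\beta\le\beta_0$ and $\|f-\mathcal Ku_0\|\le\delta$, the solution of (1.1) satisfies*

$$\|u_\beta-u_0\|\le C\Big(\ln\frac1\beta\Big)^{-(\alpha+1/2)}+\frac\delta{2\sqrt\beta}.\tag{5.6}$$

*Proof.* Every $v\in\mathcal U_{\rm ad}-u_0$ is nonnegative outside $E$. Thus Proposition 5.3 gives (3.1) with $s=2\alpha+1$. Apply Lemma 3.2 and (2.2). $\square$

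With $\beta=\delta$ the error is $O((\ln1/\delta)^{-(\alpha+1/2)})$. This is the rate that the unconstrained method achieves for sources in $H^{2\alpha+1}$. In particular, a jump down to the lower bound costs no more than $H^1$ regularity.

## 6. Lower bounds and examples

Throughout this section the edge of $u_0$ is exact. We say that it *stays below the upper bound* if $\alpha>0$, or if $\alpha=0$ and $\phi<1$ on $\Gamma$. Choose $r_1$ so small that $u_0=\rho_+^\alpha\phi$ and $\phi\ge c$ on $\{|\rho|\le5r_1\}$. If the edge stays below the upper bound, require also that $u_0\le1-c$ there.

The proof of Lemma 4.1 applies equally to $-\rho$. We use it with $\mathcal B=\mathcal A$, $\varphi=1$ and $m=\lceil\alpha+1\rceil$, and then reverse time. The resulting operator $\mathcal T_-Q=\int Q''W\,dt$ satisfies (4.1), and for $Q$ supported in $(-r_1,r_1)$,

$$\mathcal T_-Q(x)=p(x)Q(\rho(x))+\int_{-\infty}^{\rho(x)}k(t,x)Q(t)\,dt.\tag{6.1}$$

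Fix $r$ so that (4.4) holds for these $p$ and $k$. For $Q$ supported in $[-4r,4r]$ we have $\langle u_0,\mathcal T_-Q\rangle=\int U_0Q\,dt$, where
$$U_0(t)=\int_{\{\rho=t\}}pu_0\,dS_t+\int_\Omega k(t,x)u_0\,dx-\int_{\{0<\rho<t\}}k(t,x)u_0\,dx.$$
The middle term is of class $C^m$. Consequently

$$U_0(t)=\gamma\,t_+^\alpha+q(t)+O(|t|^{\alpha+1}),\qquad\gamma=\int_\Gamma\phi\,dS_0>0,\tag{6.2}$$

where $q$ is a polynomial of degree less than $\alpha+1$.

### 6.1. The unconstrained problem

**Theorem 6.1.** *If $u_0$ has an exact edge of order $\alpha$ and $\delta\le\beta$, then $\|\tilde u_\beta-u_0\|\asymp\ell^{-(\alpha+1/2)/2}$. Hence $\|u_\beta-u_0\|\le C\|\tilde u_\beta-u_0\|^2$.*

*Proof.* By (2.2) we may take $\delta=0$. We apply Lemma 3.2 with $s=\alpha+\frac12$.

Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Fix an integer $j>s$. The function $g_N=\rho_+^\alpha\phi\,\zeta(N\rho)$ satisfies
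$$\|\rho_+^\alpha\phi-g_N\|+N^{-j}\|g_N\|_{H^j}\le CN^{-s}.$$
Also $1_Eg\in H^{2\alpha+1}$, because $g$ vanishes near $\Gamma$. Thus Lemma 3.1(b) gives (3.1).

The Fourier transform of $t_+^\alpha$ does not vanish away from the origin. Hence there is a real Schwartz function $\psi$, with spectrum in $\{1\le|\xi|\le2\}$, such that $\int t_+^\alpha\psi\,dt<0$. Put $Q_n(t)=\psi(nt)e^{-t^2}$ and $w_n=n^{-\alpha}\mathcal T_-Q_n$. The identity
$$G_T*e^{i\xi t-t^2}=(1+4T)^{-1/2}\exp\frac{i\xi t-t^2-T\xi^2}{1+4T}$$
gives $[G_T*Q_n]\le Ce^{-cn^2}$. By (4.1), $\|\mathcal Kw_n\|\le Ce^{-cn^2}$.

Let $\vartheta\in C_c^\infty(-4r,4r)$ equal $1$ near $0$. Then $[(1-\vartheta)Q_n]$ decays faster than any power of $n$, so $\|w_n\|\le Cn^{-s}$. The function $\vartheta e^{-t^2}U_0$ has an expansion of the form (6.2) on all of $\mathbb R$, and every moment of $\psi$ vanishes. Therefore
$$\langle u_0,w_n\rangle=\gamma\,n^{-2\alpha-1}\int t_+^\alpha\psi\,dt+O(n^{-2\alpha-2}).$$
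This proves (3.2). The last assertion follows from Theorem 5.4. $\square$

No other choice of $\beta$ improves this order in the worst case over the noise. Indeed, let $\mathcal H_\beta=\mathcal K^*\mathcal K(\mathcal K^*\mathcal K+\beta)^{-1}$ and $\beta'=\delta^2/\|u_0\|^2$. The data $f=\mathcal K\mathcal H_{\beta'}u_0$ are within $\delta$ of $\mathcal Ku_0$. For every $\beta>0$ they produce the error
$$\|(I-\mathcal H_\beta\mathcal H_{\beta'})u_0\|\ge\|(I-\mathcal H_{\beta'})u_0\|\ge c\,(\ln1/\delta)^{-(\alpha+1/2)/2}.$$

### 6.2. The constrained problem

Assume Condition 2.2. Let $\mathcal E_\mu$ be the span of the eigenfunctions of $-\operatorname{div}(a\nabla\cdot)$ with eigenvalues at most $\mu^2$, and let $\Pi_\mu$ be the orthogonal projector onto it. Then $\Pi_\mu$ commutes with $\mathcal A$, and for $\mu\ge1$
$$\|\mathcal A\Pi_\mu\|\le C\mu^2,\qquad\|\mathcal K(I-\Pi_\mu)\|\le Ce^{-T\mu^2}.$$

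Fix a ball $B\subset\{r<\rho<2r\}$. The spectral inequality of Lebeau, Robbiano and Jerison [13, 15] (see [2] for general divergence-form operators) states that $\|y\|\le Ce^{C\mu}\|y\|_{L^2(B)}$ for all $y\in\mathcal E_\mu$. Since $\|y\|_\infty\le C\mu^{d}\|y\|$ on $\mathcal E_\mu$, it implies

$$\|y\|\le Ce^{C\mu}\|y\|_{L^1(B)},\qquad y\in\mathcal E_\mu.\tag{6.3}$$

**Lemma 6.2.** *Assume Condition 2.2. Let $V$ be bounded, supported in $[-3r,3r]$, and orthogonal to $\mathcal P_n$. There is a function $z$ supported in $B$ such that*
$$\|z\|_\infty\le Ce^{-n/2}\|V\|_\infty,\qquad\|\mathcal K(\mathcal T_-V-z)\|\le Ce^{-cn^2}\|V\|_\infty.$$

*Proof.* Let $\|V\|_\infty=1$ and $\mu=\epsilon n$. The function $Y=\Pi_\mu W$ solves $Y''=-\mathcal AY$ in $\mathcal E_\mu$, so $\|Y^{(j)}(t)\|\le C(C\mu)^j$ for $|t|\le3r$. The identity $\Pi_\mu\mathcal T_-V=\int VY''dt$ holds for smooth $V$, and hence in general by density in $L^2$.

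Subtracting from $Y''$ its Taylor polynomial of degree $n$, we obtain for small $\epsilon$
$$\|\Pi_\mu\mathcal T_-V\|\le C(C\mu)^{n+3}\frac{(3r)^{n+1}}{(n+1)!}\le Ce^{-n}.$$
By (6.3), after decreasing $\epsilon$, we have $|\langle\mathcal T_-V,y\rangle|\le Ce^{-n/2}\|y\|_{L^1(B)}$ on $\mathcal E_\mu$. The Hahn–Banach theorem provides $z\in L^\infty(B)$ with the required bound and with $\Pi_\mu(\mathcal T_-V-z)=0$. The second estimate follows. $\square$

**Theorem 6.3.** *Assume Condition 2.2, and let $u_0$ have an exact edge of order $\alpha$ that stays below the upper bound.*

(a) *If $\alpha$ is not an odd integer and $\delta\le\beta$, then*
$$\|u_\beta-u_0\|\asymp\ell^{-(\alpha+1/2)}\asymp\|\tilde u_\beta-u_0\|^2.$$

(b) *If $\alpha=0$, then (5.2) is sharp up to its constants. More precisely, let $D$ be the closure of the collar. There is $\sigma_0>0$ such that, for $0\le\sigma\le\sigma_0$ and large $L$, some $u\in\mathcal U_{\rm ad}$ with $\|\mathcal K(u-u_0)\|\le e^{-L}$ makes the left side of (5.2) at least $cL^{-1}e^{-C\sqrt{\sigma L}}$.*

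*Proof.* (a) Take $V_n$ from Lemma A.2 and the corresponding $z_n$ from Lemma 6.2. For a small fixed $\epsilon>0$ put
$$w_n=\epsilon n^{-2\alpha}(\mathcal T_-V_n-z_n).$$
Then $|w_n|\le C\epsilon n^{-2\alpha}$, and $w_n$ is supported in $\{|\rho|\le5r_1\}$, where $u_0\le1-c$. Hence $u_0+w_n\le1$.

Where $\rho\le c_1n^{-2}$ we have $w_n\ge0$, by (6.1), (4.4) and the sign of $V_n$. On the rest of its support, $u_0\ge cn^{-2\alpha}\ge|w_n|$. Thus $u_0+w_n\in\mathcal U_{\rm ad}$.

We also have $\|\mathcal Kw_n\|\le Ce^{-cn^2}$ and $\|w_n\|\le Cn^{-2\alpha-1}$. Since $V_n$ annihilates the polynomial in (6.2),
$$\langle u_0,w_n\rangle=\epsilon n^{-2\alpha}\Big(\gamma\int V_nt_+^\alpha\,dt+O(n^{-2\alpha-4})\Big)\le-cn^{-4\alpha-2}.$$
So (3.2) holds with $s=2\alpha+1$. The claim follows from Lemma 3.2, Proposition 5.3, (2.2) and Theorem 6.1.

(b) Let $0\le\sigma'\le r$ and $I=[-\sigma'-n^{-2},-\sigma']$. By (A.1) and (A.2),
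$$\Big|\int_IP\,dt\Big|\le Ce^{Cn\sqrt{\sigma'}}\|P\|_{L^1(0,3r)},\qquad P\in\mathcal P_n.$$
The Hahn–Banach theorem gives $h$ supported in $[0,3r]$, with $|h|\le Ce^{Cn\sqrt{\sigma'}}$, such that $1_I-h$ is orthogonal to $\mathcal P_n$. Put
$$V=\epsilon e^{-Cn\sqrt{\sigma'}}(1_I-h),\qquad u=u_0+\mathcal T_-V-z,$$
with $z$ from Lemma 6.2.

Outside $E$ we have $u\ge\frac12V(\rho)\ge0$. As in (a), $u\in\mathcal U_{\rm ad}$ for small fixed $\epsilon$. The mass of $u$ in $\{\rho\in I\}$ is at least $cn^{-2}e^{-Cn\sqrt{\sigma'}}$. Now take $n\asymp\sqrt L$ large enough that $\|\mathcal K(u-u_0)\|\le e^{-L}$. Finally take $\sigma'=C\sigma$, so that $\rho<-\sigma'$ implies $\operatorname{dist}(x,E)>\sigma$. $\square$

**Remark 6.4.** Odd integers are true exceptions. Let $\mathcal A$ be any operator of Section 2, let the edge be exact with $\alpha$ odd, and let $g$ be smooth. After cutting off $\phi$ outside $E$, the function $g_*=\rho^\alpha\phi+1_Eg\in C_c^\infty(\Omega)$ equals $u_0$ in $E$ and is nonpositive elsewhere. Then $-\langle u_0,v\rangle\le-\langle g_*,v\rangle$ for $v\in\mathcal U_{\rm ad}-u_0$. For $\delta\le\beta$, Lemmas 3.1(b) and 3.2 and (2.2) show that the constrained error decays faster than every power of $1/\ell$.

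**Remark 6.5.** Under the hypotheses of Theorem 6.3, no method improves on the order in Theorem 5.4 uniformly over bounded sets of $g\in H^{2\alpha+1}$, even if $E$ and $\phi$ are known.

To see this, let $s=2\alpha+1$. Since $\dim\mathcal E_\mu\le C\mu^d$, we can place in $B$ disjoint translates $\zeta_i$ of a bump of height $1$ and width $\asymp1/\mu$, whose number is $\asymp\mu^d$ and at least $2\dim\mathcal E_\mu$. At an extreme point of the set $\{|x_i|\le1,\ \Pi_\mu\sum x_i\zeta_i=0\}$, at least half of the $x_i$ equal $\pm1$. Then $w=\mu^{-s}\sum x_i\zeta_i$ satisfies
$$\|w\|_{H^s}\le C,\qquad\|w\|\ge c\mu^{-s},\qquad\|\mathcal Kw\|\le Ce^{-T\mu^2}.$$
For a suitable $\mu\asymp(\ln1/\delta)^{1/2}$, both admissible sources $u_0\pm w$ are consistent with the data $\mathcal Ku_0$.

### 6.3. Examples

Consider the periodic one-dimensional problem with constant coefficients of [10, §6.2], which satisfies Condition 2.2. Let the source occupy one or more separated intervals, each parametrized by $\xi\in(0,1)$. For $\delta\le\beta$ our results give the following orders for the $L^2$-error.

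| profile on each interval | $\alpha$ | unconstrained | box-constrained |
|---|---|---|---|
| $1/2$ | $0$ | $\ell^{-1/4}$ | $\ell^{-1/2}$ |
| $\sqrt{\xi(1-\xi)}$ | $1/2$ | $\ell^{-1/2}$ | $\ell^{-1}$ |
| $\xi(1-\xi)$ | $1$ | $\ell^{-3/4}$ | $O(\ell^{-j})$ for every $j$ |
| $\sin^2\pi\xi$ | $2$ | $\ell^{-5/4}$ | $\ell^{-5/2}$ |

In each case the mass of $u_\beta$ on a closed interval inside a gap between two sources is $O(e^{-c\sqrt\ell})$. This is an asymptotic counterpart of the separation observed in [10]. We have not tracked the constants, and we make no claim about the noise level at which these orders become visible.

## Appendix A. Some facts about polynomials

We use the classical inequalities of Bernstein and Nikolskii [8]. If $P\in\mathcal P_n$ and $\max_{[0,3r]}|P|=1$, then

$$|P(z)|\le e^{Cn(1+|z|)}\quad(z\in\mathbb C),\qquad|P(t)|\le e^{Cn\sqrt{|t|}}\quad(t<0),\tag{A.1}$$

$$\|P\|_{L^1(0,3r)}\ge cn^{-2}.\tag{A.2}$$

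The next lemma uses the Jackson kernel and the usual trigonometric substitution.

**Lemma A.1.** (a) *There is $P\in\mathcal P_n$ with $P\ge0$, $\|P\|_{L^1(0,3r)}\le Cn^{-2}$, $\|P\|_{L^2(0,3r)}\le Cn^{-1}$, and*
$$ce^{cn\sqrt{|t|}}\le P(t)\le e^{2n}\qquad\text{on }[-3r,0].$$

(b) *Let $F=t_+^\alpha\zeta(t)$ with $\alpha\geq 0$ and $\zeta\in C_c^\infty(-r,r)$. There is $P\in\mathcal P_n$ with $|P|\le C$ on $[0,3r]$,*
$$\|F-P\|_{L^2(0,3r)}\le Cn^{-2\alpha-1},\qquad|P(t)|\le Cn^{-2\alpha}e^{Cn\sqrt{|t|}}\quad\text{on }[-3r,0].$$

*Proof.* (a) Let $j=\lfloor n/2\rfloor$ and $t=3r\sin^2\theta$, and put
$$P(t)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^4.$$
This is the square of a real polynomial of degree $j-1$ in $t$. On $[0,3r]$ it is at most $\min\{1,(3r/(j^2t))^2\}$, which gives both norm bounds.

For $t=-3r\sinh^2s\in[-3r,0]$ with $s\ge0$, we have $P=(\sinh js/(j\sinh s))^4$ and $s\le\sinh s\le\min\{1,2s\}$. Hence $ce^{2js}\le P\le e^{4js}$.

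(b) Let $t=3r\sin^2(\theta/2)$ and $\Phi(\theta)=F(t)$. The function $\Phi$ is even and $2\pi$-periodic. It satisfies $|\Phi(\theta)|\le C|\theta|^{2\alpha}$ on $\mathbb R$, and $|\Phi^{(j)}(\theta)|\le C_j|\theta|^{2\alpha-j}$ for $0<|\theta|\le3\pi/2$.

Choose a real even $\kappa$ with $\hat\kappa\in C_c^\infty(-1,1)$ and $\hat\kappa=1$ near $0$. Then
$$\Phi_n(\theta)=\int_{\mathbb R}\Phi(\theta')\,n\kappa(n(\theta-\theta'))\,d\theta'$$
is an even trigonometric polynomial of degree less than $n$, bounded on $\mathbb R$ uniformly in $n$. Write it as $P(t)$. The bounds $|\kappa(z)|\le C_j(1+|z|)^{-j}e^{|\operatorname{Im}z|}$ give

$$|\Phi_n(\theta)|\le Cn^{-2\alpha}e^{n|\operatorname{Im}\theta|}\qquad\text{for }|\operatorname{Re}\theta|\le1/n.\tag{A.3}$$

Imaginary $\theta$ yields the estimate for $t<0$.

Fix an integer $j>2\alpha+1$, and let $1/n\le\theta\le\pi$. The Taylor polynomial of $\Phi$ at $\theta$, of degree $j-1$, differs from $\Phi(\theta')$ by at most $C\theta^{2\alpha-j}|\theta'-\theta|^j$. For $|\theta'-\theta|\le\theta/2$ this is Taylor's theorem, and otherwise each term satisfies the bound separately.

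Since convolution with $\kappa$ reproduces polynomials, $|\Phi_n-\Phi|(\theta)\le Cn^{-j}\theta^{2\alpha-j}$. Together with (A.3) and $dt\le C\theta\,d\theta$, this gives the $L^2$ estimate. $\square$

**Lemma A.2.** *Suppose that $\alpha\ge0$ is not an odd integer. There are $c_1>0$ and functions $V_n$, supported in $[-3r,3r]$ and orthogonal to $\mathcal P_n$, such that $V_n(t)\ge0$ for $t\le c_1n^{-2}$ and*
$$|V_n|\le C,\qquad\|V_n\|_{L^2}\le\frac Cn,\qquad\int|V_n|\,|t|^{\alpha+1}dt\le Cn^{-2\alpha-4},\qquad\int V_nt_+^\alpha\,dt\le-cn^{-2\alpha-2}.$$

*Proof.* We first find $\lambda>0$ and a real even Schwartz function $\psi$, with spectrum in $[-3,-2]\cup[2,3]$, such that

$$\psi>0\ \text{ on }[0,2\lambda],\qquad I:=\int_\lambda^\infty(\xi^2-\lambda^2)^\alpha\,\xi^2\,\psi(\xi)\,d\xi<0.\tag{A.4}$$

If $\alpha$ is an even integer, take any such $\psi$ with $\psi(0)>0$, and a small $\lambda$. All moments of $\psi$ vanish, so $I=-\int_0^\lambda(\xi^2-\lambda^2)^\alpha\xi^2\psi\,d\xi<0$.

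If $\alpha$ is not an integer, the Fourier transform of $|\xi|^{2\alpha+2}$ is, away from the origin, a nonzero multiple of $|\cdot|^{-2\alpha-3}$. Hence the functionals $\psi(0)$ and $\int|\xi|^{2\alpha+2}\psi\,d\xi$ are linearly independent on our class of $\psi$. Make the first positive and the second negative. Then (A.4) holds for small $\lambda$ by continuity.

Now let $\psi_n(\theta)=\sum_{j\in\mathbb Z}\psi(n(\theta+2\pi j))$. This is an even trigonometric polynomial with frequencies between $2n$ and $3n$. Define
$$V_n(t)=n\sin\theta\;\psi_n(\theta),\qquad t=3r\Big(\sin^2\frac\theta2-\frac{\lambda^2}{4n^2}\Big),\quad0\le\theta\le\pi,$$
and $V_n=0$ elsewhere. Then $V_n\,dt=\frac{3r}2n\sin^2\theta\,\psi_n\,d\theta$. For $P\in\mathcal P_n$, the even trigonometric polynomial $P(t)\sin^2\theta$ has degree at most $n+2<2n$. This proves orthogonality.

Put $\xi=n\theta$. We have $|\psi_n(\xi/n)|\le C_j(1+\xi)^{-j}$ for $0\le\xi\le n\pi$ and every $j$, and $|t|\le Cn^{-2}(1+\xi^2)$. The three upper bounds follow.

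Moreover, $\psi_n(\xi/n)\to\psi(\xi)$ and $n^2t\to\frac{3r}4(\xi^2-\lambda^2)$ locally uniformly. By (A.4), the sign condition holds with $c_1=r\lambda^2$. Dominated convergence gives
$$n^{2\alpha+2}\int V_nt_+^\alpha\,dt\ \longrightarrow\ \frac{3r}2\Big(\frac{3r}4\Big)^\alpha I<0.\qquad\square$$

## References

[1] C. Bardos and L. Tartar, *Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines*, Arch. Rational Mech. Anal., 50 (1973).

[2] N. Burq and I. Moyano, *Propagation of smallness and control for heat equations*, J. Eur. Math. Soc., 25 (2023).

[3] J. Cheeger, M. Gromov, and M. Taylor, *Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds*, J. Differential Geom., 17 (1982).

[4] C. Clason, B. Kaltenbacher, and E. Resmerita, *Regularization of ill-posed problems with non-negative solutions*, arXiv:1805.01722.

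[5] R. Courant and D. Hilbert, *Methods of Mathematical Physics*, Vol. II, Interscience, 1962, Chapter VI.

[6] N. von Daniels, *Tikhonov regularization of control-constrained optimal control problems*, arXiv:1704.05797.

[7] E. B. Davies, *Heat kernel bounds, conservation of probability and the Feller property*, J. Anal. Math., 58 (1992).

[8] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[9] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, *Maximum entropy and the nearly black object*, J. Roy. Statist. Soc. Ser. B, 54 (1992).

[10] A. Drăgănescu and C. Petra, *Multigrid preconditioning of linear systems for interior point methods applied to a class of box-constrained optimal control problems*, SIAM J. Numer. Anal., 50 (2012); arXiv:1004.0382.

[11] J. Flemming and B. Hofmann, *Convergence rates in constrained Tikhonov regularization: equivalence of projected source conditions and variational inequalities*, Inverse Problems, 27 (2011).

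[12] T. Hohage and F. Weidling, *Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods*, SIAM J. Numer. Anal., 55 (2017).

[13] D. Jerison and G. Lebeau, *Nodal sets of sums of eigenfunctions*, in Harmonic Analysis and Partial Differential Equations, University of Chicago Press, 1999.

[14] Y. Kannai, *Off diagonal short time asymptotics for fundamental solutions of diffusion equations*, Comm. Partial Differential Equations, 2 (1977).

[15] G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations, 20 (1995).

[16] A. S. Lewis, *Superresolution in the Markov moment problem*, J. Math. Anal. Appl., 197 (1996).

[17] K. Liu and E. Zuazua, *Moments, time-inversion and source identification for the heat equation*, arXiv:2507.02677.

[18] V. A. Marchenko, *Sturm–Liouville Operators and Applications*, Birkhäuser, 1986.

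[19] C. L. Matson and D. W. Tyler, *Positivity and support: a comparison*, Proc. SPIE, 3217 (1997).

[20] A. Meister, *Deconvolving compactly supported densities*, Math. Methods Statist., 16 (2007).

[21] V. I. Morgenshtern and E. J. Candès, *Super-resolution of positive sources: the discrete setup*, SIAM J. Imaging Sci., 9 (2016).

[22] A. Neubauer, *Tikhonov-regularization of ill-posed linear operator equations on closed convex sets*, J. Approx. Theory, 53 (1988).

[23] D. Wachsmuth and G. Wachsmuth, *Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints*, Control Cybernet., 40 (2011).

[24] F. Weidling, B. Sprung, and T. Hohage, *Optimal convergence rates for Tikhonov regularization in Besov spaces*, arXiv:1803.11019.
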